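\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\G}{\mathcal{G}}

\title{A Short Proof of the Index Theorem for Rested Bandits with
Constrained Arms and Hidden States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rested arm with a hidden state and random availability is studied.
Mehta, Meshram, Kaza and Merchant assert that such an arm is
\textit{indexable}, with an index of Gittins form. Their argument relies
on a reward inequality that does not follow from their assumptions, and
the theorem is false as printed. Given that inequality, the theorem is
proved here in a few lines, by checking that one function solves two
dynamic programs. The same check leads to a \textit{necessary and
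sufficient} condition for indexability, and gives the index formula for
every indexable arm. Two non-indexable arms are worked out by hand.
\end{abstract}

\section{Introduction}

In a multi-armed bandit, a decision maker repeatedly chooses among
several Markov reward processes, called arms. If idle arms are frozen, it
is optimal to play an arm with the largest Gittins index
\cite{Gittins79}. For arms that move while idle, Whittle \cite{Whittle88}
proposed ranking each state by the least subsidy that makes resting
optimal there. This requires indexability: a larger subsidy must never
turn a resting state into a playing state. Arms with hidden states are
studied from this point of view in \cite{Meshram16}.

Dayanik, Powell and Yamazaki \cite{Dayanik08} derived Whittle indices for
arms that can break down. Mehta, Meshram, Kaza and Merchant
\cite{Mehta17} adapted that argument to hidden states. Their index theorem
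\cite[Theorem~3]{Mehta17} says that the rested arm is indexable and that
its index is a supremum over stopping times. The later papers
\cite{Mehta18,Kaza19} treat restless variants.

The only proof of the index theorem known to us is the one in
\cite{Mehta17}. It evaluates the candidate policies at a resting state
(Lemma~5 there), treats small subsidies separately (Lemma~6), and then
argues both directions of a stopping criterion (Lemma~7). We replace
these three steps by one inequality, Lemma~\ref{lem:compare} below. The
only outside result we use is the basic theorem of discounted dynamic
programming.

The statement has to be corrected first. Inequality (12) of
\cite{Mehta17} is presented as a consequence of the model, but it can
fail, and the arm can then be non-indexable. So \emph{the theorem cannot
be proved exactly as printed}. The printed formula also miscounts one
slot (Remark~\ref{rem:formula}). Theorem~\ref{thm:index} proves the
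result under a weak form of that inequality. Theorem~\ref{thm:exact}
drops the inequality, determines exactly which arms are indexable, and
proves the formula for all of them. No case in which the conclusion is
true is left out.

Several ideas are borrowed. Describing the Gittins index by a stopping
problem with a charge per play is classical
\cite{Gittins79,Whittle80,Weber92}. Fryer and Harms \cite{Fryer15} showed,
in a different model, that an arm which deteriorates while resting has an
index of Gittins form. They use an interchange argument of Berry and
Fristedt \cite{Berry85}, whereas we verify a dynamic program. We also
recall, without having rechecked the text, that a reward inequality of
the above kind is a hypothesis in \cite{Dayanik08}.

Section~\ref{sec:model} gives the model, and Section~\ref{sec:sab} the
two dynamic programs. Section~\ref{sec:struct} contains the key
inequality. The theorems are proved in Section~\ref{sec:index}, the
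counterexamples are in Section~\ref{sec:num}, and Section~\ref{sec:end}
concludes.

\section{Preliminaries and Model Description}
\label{sec:model}

We use the rested arm of \cite[Sections III and V-A]{Mehta17}, with slots
numbered $t=0,1,\dots$ and discount factor $0<\beta<1$. Its state is
$s=(\pi,y)\in[0,1]\times\{0,1\}$. Here $\pi$ is the belief that the hidden
binary state is $0$, and $y=1$ means that the arm is available. In every
slot the arm is played ($a=1$) or rested ($a=0$). A play earns
\[
R(\pi,1)=\rho(\pi):=\pi r_0+(1-\pi)r_1,\qquad
R(\pi,0)=\xi(\pi):=\pi\eta_0+(1-\pi)\eta_1,
\]
where $0\le\eta_0<r_0<\eta_1<r_1\le1$. In particular $\xi(\pi)<\rho(\pi)$.

The belief changes only when an available arm is played. It then becomes
\[
\frac{\pi r_0\mu_0+(1-\pi)r_1\mu_1}{\rho(\pi)}
\quad\text{or}\quad
\frac{\pi(1-r_0)\mu_0+(1-\pi)(1-r_1)\mu_1}{1-\rho(\pi)},
\]
with probabilities $\rho(\pi)$ and $1-\rho(\pi)$. The number $\mu_i$ is
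the probability of a hidden transition from $i$ to $0$. Independently,
the arm is available in the next slot with probability $\theta^a(\pi,y)$.
As in \cite{Mehta17}, $\theta^0(\pi,0)=0$. The other availability
probabilities are arbitrary.

Let $P$ and $Q$ be the transition operators for playing and resting.
With $p=\theta^1(\pi,0)$ and $q=\theta^0(\pi,1)$,
\begin{equation}
\begin{aligned}
Pf(\pi,0)&=pf(\pi,1)+(1-p)f(\pi,0),\\
Qf(\pi,1)&=qf(\pi,1)+(1-q)f(\pi,0),\qquad Qf(\pi,0)=f(\pi,0).
\end{aligned}
\label{eq:kernels}
\end{equation}

Write $S_t$ for the state in slot $t$, and $\E_s$ for expectation when
$S_0=s$ and the arm is always played. The reward inequality is
\begin{equation}
\Psi(\pi):=\E_{(\pi,1)}\sum_{t\ge0}\beta^tR(S_t)\ \ge\
\frac{\xi(\pi)}{1-\beta}\qquad\text{for all }\pi.
\tag{A}\label{eq:A}
\end{equation}
Its strict form is asserted in \cite[Eq.~(12)]{Mehta17}. We assume
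\eqref{eq:A} only where we say so.

\section{Single-armed bandit problem}
\label{sec:sab}

We use the following standard fact \cite[Section~6.2]{Puterman94}.
\emph{In a discounted Markov decision process with countably many states,
finitely many actions and bounded rewards, the optimal value is the unique
bounded solution of the Bellman equation, and a stationary policy that
chooses maximizing actions is optimal.} It applies here because only
countably many states can be reached from any given state.

Suppose that each slot of rest earns a subsidy $w\in\mathbb{R}$.
Subtracting $w$ from the reward of both actions changes no decision, and
turns the subsidy into a charge per play. The resulting optimal value
$W_w$ is the unique bounded solution of
\begin{equation}
W_w=\max\{R-w+\beta PW_w,\ \beta QW_w\}.
\label{eq:W}
\end{equation}
This is the program \cite[Eqs.~(3)--(7)]{Mehta17}, shifted by
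$w/(1-\beta)$. Since one may rest forever, $W_w\ge0$.

Now consider the problem in which play can never be resumed once it stops:
\begin{equation}
U_w(s):=\sup_{\tau\ge0}\ \E_s\sum_{t<\tau}\beta^t\big(R(S_t)-w\big).
\label{eq:Udef}
\end{equation}
Here $\tau$ ranges over the stopping times of $(S_t)$, with the value
$\infty$ allowed. The Bellman equation of this problem is
\begin{equation}
U_w=\max\{R-w+\beta PU_w,\ 0\}.
\label{eq:U}
\end{equation}
The Gittins index of the always-played arm is
\begin{equation}
\nu(s):=(1-\beta)\sup_{\tau\ge1}
\frac{\E_s\sum_{t<\tau}\beta^tR(S_t)}{1-\E_s\beta^\tau}.
\label{eq:nu}
\end{equation}
Since $\sum_{t<\tau}\beta^t=(1-\beta^\tau)/(1-\beta)$, definitions
\eqref{eq:Udef} and \eqref{eq:nu} give
\begin{equation}
U_w(s)=0\iff \nu(s)\le w.
\label{eq:zero}
\end{equation}

\section{Structural results}
\label{sec:struct}

The programs \eqref{eq:W} and \eqref{eq:U} differ only in their second
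terms, so we estimate $QU_w$.

\begin{lemma}[Resting does not improve the arm]
\label{lem:compare}
If \eqref{eq:A} holds, then $QU_w\le U_w$ for every $w$.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:kernels}, it suffices to rule out $U_w(\pi,0)>U_w(\pi,1)$.
In that case $U_w(\pi,0)>0$, so \eqref{eq:U} and \eqref{eq:kernels} give
\begin{equation}
0<U_w(\pi,0)\le\xi(\pi)-w+\beta U_w(\pi,0).
\label{eq:key}
\end{equation}
Using \eqref{eq:A}, and then $\tau=\infty$ in \eqref{eq:Udef}, we reach
the contradiction
\[
U_w(\pi,0)\le\frac{\xi(\pi)-w}{1-\beta}
\le\Psi(\pi)-\frac{w}{1-\beta}\le U_w(\pi,1).
\]
\end{IEEEproof}

The next lemma is needed only to go beyond \eqref{eq:A}. With $p$ and $q$
as in \eqref{eq:kernels}, put
\[
m(\pi):=\frac{\beta(1-q)}{(1-\beta)(1-\beta q+\beta p)},
\qquad\text{so that}\quad 0\le m(\pi)\le\frac{\beta}{1-\beta}.
\]

\begin{lemma}[Cost of one slot of rest]
\label{lem:sign}
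If $U_w(\pi,0)>0$, then $U_w(\pi,1)-\beta QU_w(\pi,1)$ is a positive
multiple of $U_w(\pi,1)-m(\pi)(\xi(\pi)-w)$.
\end{lemma}

The proof is a substitution, written out in the Appendix.

\section{Index policy for single-armed bandit}
\label{sec:index}

The set of states at which resting is optimal is\footnote{Each state is
tested at its own availability $y$. This is the meaning given to
$\G(w)$ in the text of \cite[Section~V]{Mehta17} and in Remark~6 there.}
\[
\G(w):=\{s:\ W_w(s)=\beta QW_w(s)\}.
\]

\begin{definition}
The arm is \emph{indexable} if $\G(w)\subseteq\G(w')$ whenever $w\le w'$.
Its \emph{index} at $s$ is then $\inf\{w:s\in\G(w)\}$.
\end{definition}

\subsection{The index theorem}

\begin{theorem}
\label{thm:index}
If \eqref{eq:A} holds, then $\G(w)=\{s:\nu(s)\le w\}$ for every $w$.
Hence the arm is indexable, and its index is \eqref{eq:nu}.
\end{theorem}

\begin{IEEEproof}
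Lemma~\ref{lem:compare} gives $0\le\beta QU_w\le\beta U_w$. Thus
\begin{equation}
0\le\beta QU_w\le U_w,\qquad\text{and}\qquad
\beta QU_w(s)=U_w(s)\iff U_w(s)=0.
\label{eq:sandwich}
\end{equation}
By the first part, the maximum in \eqref{eq:U} is unchanged when $0$ is
replaced by $\beta QU_w$. So $U_w$ solves \eqref{eq:W}, and $W_w=U_w$ by
uniqueness. The second part now says that $\G(w)=\{s:U_w(s)=0\}$, and
\eqref{eq:zero} finishes the proof.
\end{IEEEproof}

\begin{remark}
\label{rem:formula}
\mbox{}
\begin{itemize}
\item The formula printed in \cite{Mehta17} pairs $\tau-1$ rewards with
the denominator $1-\E\beta^\tau$. It must have $\tau$ rewards, as in
\eqref{eq:nu}. For instance, with $\beta=0.8$, an always available arm
paying $0.9,0.2,0.2,\dots$ has index $0.9$, while the printed expression
equals $0.5$.
\item As is classical, the supremum in \eqref{eq:nu} is attained at
$\tau^*=\inf\{t\ge1:\nu(S_t)\le\nu(s)\}$. Indeed,
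$U_w(s)=R(s)-w+\beta PU_w(s)$ for $w<\nu(s)$. Since $U_w$ is Lipschitz in
$w$, the right side vanishes at $w=\nu(s)$. There it is the net reward of
playing once and then stopping at the first zero of $U_w$, which is the
rule $\tau^*$.
\end{itemize}
\end{remark}

\subsection{The exact range of the theorem}

\begin{theorem}
\label{thm:exact}
For every arm of Section~\ref{sec:model}, the following are equivalent.
\begin{enumerate}
\item[(a)] The arm is indexable.
\item[(b)] $U_w(\pi,1)>m(\pi)(\xi(\pi)-w)$ for all $\pi$ and all
$w<\xi(\pi)$.
\item[(c)] $\G(w)=\{s:\nu(s)\le w\}$ for all $w$.
\end{enumerate}
In particular, every indexable arm has the index \eqref{eq:nu}.
\end{theorem}

\begin{IEEEproof}
Clearly (c) implies (a).

\emph{(b) implies (c).} By the proof of Theorem~\ref{thm:index}, it is
enough to check \eqref{eq:sandwich}. It holds wherever $QU_w\le U_w$. Any
other state has the form $(\pi,1)$ with $U_w(\pi,0)>U_w(\pi,1)$. Then
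\eqref{eq:key}, which did not use \eqref{eq:A}, shows that $w<\xi(\pi)$.
So (b) and Lemma~\ref{lem:sign} give
$0\le\beta QU_w(\pi,1)<U_w(\pi,1)$, and \eqref{eq:sandwich} holds there
too.

\emph{(a) implies (b).} We first show that $W_w=0$ on $\G(w)$. If
$(\pi,0)\in\G(w)$, then $W_w(\pi,0)=\beta W_w(\pi,0)$, so this value is
$0$. Suppose that
\begin{equation}
(\pi,1)\in\G(w)\quad\text{and}\quad W_w(\pi,1)>0.
\label{eq:wait}
\end{equation}
Then $W_w(\pi,1)$ is $\beta$ times an average of itself and $W_w(\pi,0)$,
so $W_w(\pi,0)>W_w(\pi,1)>0$. Hence $(\pi,0)\notin\G(w)$, and
\eqref{eq:W} gives
\[
0<W_w(\pi,0)\le\xi(\pi)-w+\beta W_w(\pi,0).
\]
Thus \eqref{eq:wait} forces $w<\xi(\pi)$. But then \eqref{eq:wait} also
holds at the subsidy $\xi(\pi)$: its first half by indexability, and its
second because a single play nets $\rho(\pi)-\xi(\pi)>0$. This forces
$\xi(\pi)<\xi(\pi)$, a contradiction.

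The first term of \eqref{eq:W} is therefore at most $W_w=0$ on $\G(w)$,
and it equals $W_w\ge0$ elsewhere. So $W_w$ solves \eqref{eq:U}, and
$W_w=U_w$. If $w<\xi(\pi)$, a single play shows that $U_w(\pi,0)$ and
$U_w(\pi,1)$ are positive. Hence $(\pi,1)\notin\G(w)$, that is,
$U_w(\pi,1)>\beta QU_w(\pi,1)$. Lemma~\ref{lem:sign} gives (b).
\end{IEEEproof}

\begin{remark}
\label{rem:half}
Condition (b) can be verified by exhibiting stopping times in
\eqref{eq:Udef}. The choice $\tau=\infty$ shows that \eqref{eq:A} is
sufficient. The choice $\tau=1$ shows that $m\le1$ is sufficient. So
indexability and \eqref{eq:nu} hold for every arm when $\beta\le1/2$, and
for every $\beta$ when $\theta^0(\cdot,1)=1$. Indexability alone for
$\beta<1/2$ is known for general restless arms
\cite[Proposition~2]{Akbarzadeh22}.
\end{remark}

\section{Numerical Results}
\label{sec:num}

Both examples satisfy all the assumptions of the model in
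\cite[Section~V-A]{Mehta17}, and all computations are exact.

\subsection{A counterexample checked directly}

Take $\beta=0.8$, $(\eta_0,r_0,\eta_1,r_1)=(0.1,0.2,0.6,0.9)$ and
\[
\mu_0=\mu_1=1,\qquad \theta^1(\pi,1)=1,\qquad
\theta^1(\pi,0)=\theta^0(\pi,1)=0.
\]
Then $\Psi(0)=1.7<3=\xi(0)/(1-\beta)$, so \eqref{eq:A} fails.

The state $(\pi,0)$ is absorbing under both actions, so
$W_w(\pi,0)=5(\xi(\pi)-w)^+$. From $(1,1)$, uninterrupted play pays $0.2$
in each slot and no play can pay more, so $W_w(1,1)=5(0.2-w)^+$. From
$(\pi,1)$, playing leads to $(1,1)$ and resting leads to $(\pi,0)$. The
two terms of \eqref{eq:W} at $(\pi,1)$ are therefore
\[
\text{play: }\ \rho(\pi)-w+4(0.2-w)^+,\qquad
\text{rest: }\ 4(\xi(\pi)-w)^+.
\]

\begin{table}[ht]
\centering
\caption{Values of the two actions at $(\pi,1)$}
\label{tab:values}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\pi$ & $w$ & Play & Rest & Optimal action\\ \hline
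$0$   & $0.6$ & $0.3$  & $0$   & play\\
$0$   & $0.3$ & $0.6$  & $1.2$ & rest\\
$0.6$ & $0.3$ & $0.18$ & $0$   & play\\
$1$   & $0.3$ & $-0.1$ & $0$   & rest\\ \hline
\end{tabular}
\end{table}

By the first two rows of Table~\ref{tab:values}, the state $(0,1)$ lies
in $\G(0.3)$ but not in $\G(0.6)$. \emph{The arm is not indexable.} At
the lower subsidy it pays to let the arm become unavailable, because this
freezes the good hidden state while plays still earn $\eta_1$.

The last three rows show that the optimal policy at $w=0.3$ has no single
threshold in $\pi$. So the threshold result \cite[Theorem~2]{Mehta17}
also fails for rested arms.

With the same transitions and general rewards and discount factor,
$U_{r_0}(0,1)=r_1-r_0$ and $m=\beta/(1-\beta)$. For any $\beta>1/2$,
condition (b) therefore fails at $\pi=0$, $w=r_0$ once $\eta_1$ is close
enough to $r_1$. The constant $1/2$ in Remark~\ref{rem:half} is thus best
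possible.

\subsection{An arm from the original experiments}

The third arm in the experiment of \cite[Table~II]{Mehta17} has
$\mu_0=0.3$, $\mu_1=0.9$,
$(\eta_0,r_0,\eta_1,r_1)=(0.15,0.25,0.5,0.8)$, $\theta^1(\pi,1)=0.8$,
$p=0$ and $q=0.7$. Take $\beta=0.95$, one of the values used there, and
$w=0.4$.

Under constant play from $(0,1)$, the arm is available in slot $t$ with
probability $0.8^t$, and it then nets at most $0.4$. After the first play
the belief is at least $0.3$, so an unavailable arm pays at most
$0.395<w$. Therefore
\[
U_w(0,1)\le\frac{0.4}{1-0.95\cdot0.8}=\frac53
<\frac{114}{67}=m(0)\big(\xi(0)-w\big).
\]
By Theorem~\ref{thm:exact}, this arm is not indexable on
$[0,1]\times\{0,1\}$ either.

\section{Concluding remarks}
\label{sec:end}

Under \eqref{eq:A}, a slot of rest cannot raise the value of the stopping
problem, and the index theorem follows at once. Without \eqref{eq:A},
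indexability can fail, but the formula is correct whenever the arm is
indexable. Neither proof uses the form of the belief update, so both
apply to any finite number of hidden states and signals, provided
$\xi<\rho$. Arms whose hidden state moves during rest do not satisfy
\eqref{eq:kernels} and are not covered.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:sign}}

Write $u_y=U_w(\pi,y)$ and $d=\xi(\pi)-w$. Since $u_0>0$, equations
\eqref{eq:U} and \eqref{eq:kernels} give
$(1-\beta+\beta p)u_0=d+\beta pu_1$. Hence
\begin{align*}
(1-\beta+\beta p)\big(u_1-\beta QU_w(\pi,1)\big)
&=(1-\beta+\beta p)(1-\beta q)u_1-\beta(1-q)(d+\beta pu_1)\\
&=(1-\beta)(1-\beta q+\beta p)\big(u_1-m(\pi)d\big).
\end{align*}
The factors $1-\beta+\beta p$ and $(1-\beta)(1-\beta q+\beta p)$ are both
positive, which proves the lemma.

\end{document}
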